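# Tensor Prediction, Golden–Thompson and the Birthday Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barak and Moitra showed that a noisy, low rank, third-order tensor can be predicted in polynomial time from $\tilde O(n^{3/2})$ random entries. We give a short proof of their theorem, valid for every number of observations and with the stated constants. It uses degree four sum-of-squares in place of degree six, and it improves their factor $\log^4 n$ to $O(\sqrt{\log n})$.

Earlier proofs estimate the spectral norm of a random matrix with dependent entries. Here we bound such a matrix by its own quadratic variation, using the Golden–Thompson inequality, and evaluate the result only on pseudo-expectations. What remains is to count the pairs of observations that agree in two coordinates.

## 1 Introduction

Many algorithms for recovering a structured object from few measurements follow one pattern. They fit the data over a tractable convex set, and they succeed because that set is too small to fit noise. For matrix completion the set is a nuclear norm ball, and its size is governed by a random matrix with independent entries [21].

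Barak and Moitra [6] carried out this plan for third-order tensors, with a convex set taken from the sum-of-squares hierarchy. Their random matrix has about $n^2$ nonzero entries but is built from only about $n^{3/2}$ random signs. Estimating its norm is the hard part of their proof, and it remains the main step in later treatments. The purpose of this paper is to show that the estimate can be skipped.

### 1.1 Tensor Prediction

The unknown tensor is
$$M=T+H,\qquad T=\sum_{\ell=1}^r a_\ell\otimes a_\ell\otimes a_\ell ,$$
where the $a_\ell\in\mathbb R^n$ are unit vectors with $\|a_\ell\|_\infty\le C/\sqrt n$, and $H$ is arbitrary fixed noise. We see $M$ on a uniformly random set $\Omega\subseteq[n]^3$ of size $m$. A hypothesis $X$ has true and empirical errors
$$\operatorname{err}(X)=\frac1{n^3}\sum_{\omega\in[n]^3}|X_\omega-M_\omega|,\qquad \operatorname{emp}(X)=\frac1m\sum_{\omega\in\Omega}|X_\omega-M_\omega| .$$
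Set
$$\eta=\operatorname{err}(T),\qquad h=\max_\omega|H_\omega|,\qquad b=\frac{C^3r}{n^{3/2}} .$$
Thus $\eta$ is the average noise, and $b$ bounds the entries of $T$. (The sum defining $\eta$ is misprinted in [6] as running over $\Omega$; compare [7].) Logarithms are natural and $0<\delta<1$. Our target is the following.

**Theorem 1.1** (Barak and Moitra [6, Theorem 1.1]). *Assume $h\le\eta\sqrt{m/\log(2/\delta)}$. From the observed entries one can compute, in polynomial time, a tensor $X$ such that with probability at least $1-\delta$,*
$$\operatorname{err}(X)\le C^3r\sqrt{\frac{\log^4n}{mn^{3/2}}}+2C^3r\sqrt{\frac{\log(2/\delta)}{mn^3}}+2\eta .$$

### 1.2 Our Results

Let $\mathcal K$ be the degree four relaxation of the set of tensors $x\otimes y\otimes z$ with $x,y,z\in[-1,1]^n$ (Definition 3.1). The algorithm solves the semidefinite program
$$(P)\qquad \min\ \operatorname{emp}(X)\quad\text{s.t.}\quad X\in b\,\mathcal K .$$

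**Theorem 1.2** (Main theorem). *For every $m\le n^3$ and every $H$, with probability at least $1-\delta$ the output of $(P)$ satisfies*
$$\operatorname{err}(X)\le \eta+6b\sqrt{\frac{n^{3/2}\sqrt{\log 2n}}{m}}+\big(2b+\min(2b,h)\big)\sqrt{\frac{\log(1/\delta)}{2m}} .$$

Theorem 1.1 follows by comparing terms. Remark 6.2 gives a variant that takes $\eta$ as input, as the program in [6] does, instead of $b$.

As in [6], the substance is a bound on Rademacher complexity. For independent uniform locations $\omega_t\in[n]^3$ and independent uniform signs $\sigma_t$, write
$$R^m(\mathcal K)=\mathbb E\sup_{X\in\mathcal K}\frac1m\sum_{t=1}^m\sigma_tX_{\omega_t}.$$

**Theorem 1.3.** *For all $m,n\ge1$,*
$$R^m(\mathcal K)\le\sqrt{\frac{8\,n^{3/2}\sqrt{\log 2n}}{m}} .$$

The proof consists of Lemmas 5.1, 5.2 and 6.1. Apart from Cauchy–Schwarz and Jensen, it quotes only the Golden–Thompson inequality, a deterministic fact about two symmetric matrices.

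### 1.3 Why Is No Norm Estimate Needed?

After the usual Cauchy–Schwarz step, we must bound $\langle\sum_t\sigma_tA_t,W\rangle$. Here $A_t$ records the products of observation $t$ with earlier observations, and $W$ is a moment matrix. Matrix concentration inequalities bound this through the largest eigenvalue of a variance matrix such as $\sum_tA_t^2$. That eigenvalue is sensitive to every heavy row, which is why one ends up bounding maximum degrees, deleting observations or reweighting rows.

The standard proof of those inequalities passes through a stronger statement, of the form
$$\sum_t\sigma_tA_t\preceq\frac\theta2\sum_tA_t^2+\frac{O(\log n)}\theta I .$$
We stop there and take the inner product with $W$. The constraints of the relaxation reduce $\langle\sum_tA_t^2,W\rangle$ from a quartic expression to a quadratic one. For the resulting $n\times n$ matrix, the Frobenius norm is already good enough.

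### 1.4 Further Related Work

The reduction from tensor prediction to the Rademacher complexity of a sum-of-squares relaxation is due to Barak and Moitra [6]. We also follow them in the Cauchy–Schwarz step and in the arrangement of the resulting quartic as a matrix, which they adapted from Coja-Oghlan, Goerdt and Lanka [10]. Weighting the slices before applying Cauchy–Schwarz appears in Abascal, Guruswami and Kothari [1].

Lemma 6.1 is not new. Its proof is Oliveira's refinement [18] of the argument of Ahlswede and Winter [2], and martingale versions appear in [24, 12]. Measuring the variance against the comparator is an idea from online learning; see Steinhardt and Liang [22]. The matrix $U$ in Lemma 5.2 is a weighted relative of the Gram matrix that Montanari and Sun [17] use for spectral completion. Section 4 is standard, and its treatment of sampling without replacement goes back to Hoeffding [15] (see also [14]).

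The contribution here is the observation that Lemma 6.1, applied one observation at a time and under a pseudo-expectation, leaves only a collision count.

## 2 Connections to Earlier Proofs for 3-XOR

A signed location $(\omega_t,\sigma_t)$ with $\omega_t=(i,j,k)$ can be read as the clause $x_ix_jx_k=\sigma_t$. If some assignment satisfies a $(1+\epsilon)/2$ fraction of the clauses, then the supremum defining $R^m(\mathcal K)$ is at least $\epsilon$. So Theorem 1.3 strongly refutes random 3-XOR with $m=\omega(n^{3/2}\sqrt{\log n})$ clauses, and the proofs to compare it with are those for refutation. Note that Theorem 1.1 requires the rate $\epsilon=\tilde O(\sqrt{n^{3/2}/m})$ all the way up to $m=n^3$. The application in [6] to ranks $r\gg\sqrt n$ lives in the range $m\gg n^2$.

The original arguments [6, 4] expand a high trace moment and encode its terms. Ahn [3] simplifies a related count. Finer walk counts remove the logarithm from the refutation threshold altogether [11, 19], which we do not attempt. A factor $\sqrt{\log n}$ for odd arity also appears in [9].

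The simplest earlier argument that we know is the one sketched in [1, Section 2.3]. For $m\ll n^2$, it deletes clauses until each slice is a matching and sets aside the entries of nonzero mean. It then bounds the largest entry of the variance and quotes the matrix Bernstein inequality. Since $n$ matchings hold at most $n^2$ clauses, larger $m$ calls for further estimates. The reweighting argument of Hsieh, Kothari and Mohanty [16] handles arbitrary locations, but for odd arity it needs $\epsilon^{-4}$ in place of $\epsilon^{-2}$. A general alternative is to decouple, iterate a matrix concentration inequality and compute the norms of several flattenings [5].

The proof below uses no walk count, decoupling, deletion or maximum degree bound. It treats sparse and dense samples in the same way, and it proves the one random matrix fact it needs.

## 3 The Relaxation and Pseudo-expectation

We work with polynomials in $3n$ variables $x_i,y_j,z_k$.

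**Definition 3.1.** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four such that

(a) $\tilde{\mathbb E}[1]=1$,

(b) $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le2$, and

(c) $\tilde{\mathbb E}[u^2p^2]\le\tilde{\mathbb E}[p^2]$ whenever $u$ is a variable and $\deg p\le1$.

The set $\mathcal K$ consists of all tensors of the form $X_{ijk}=\tilde{\mathbb E}[x_iy_jz_k]$.

**Claim 3.2.** *Every monomial of degree at most four has pseudo-expectation in $[-1,1]$. Moreover $|\tilde{\mathbb E}[up]|\le\tilde{\mathbb E}[p^2]^{1/2}$ whenever $u$ is a variable and $\deg p\le2$.*

**Proof.** By (a) and (c), $\tilde{\mathbb E}[u^2v^2]\le\tilde{\mathbb E}[v^2]\le1$ for all variables $u,v$. By (b), the form $(p,q)\mapsto\tilde{\mathbb E}[pq]$ on polynomials of degree at most two obeys Cauchy–Schwarz. Both statements follow. $\square$

Hence $\mathcal K$ is compact and convex, and its members have entries in $[-1,1]$. Evaluation at any point of $[-1,1]^{3n}$ is a pseudo-expectation. Since $T/b$ is the average of the tensors $(\sqrt n\,a_\ell/C)^{\otimes3}$, we have $T\in b\,\mathcal K$.

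Conditions (b) and (c) are semidefinite constraints of polynomial size on bounded variables. They hold with inverse polynomial margin for the uniform measure on the cube. So $(P)$ can be solved to any prescribed accuracy in polynomial time.

Finally, the substitution $x=y=z=\sqrt n\,Y/C$ shows that the set $K_6$ of [6] lies in $C^3n^{-3/2}\mathcal K$. Theorem 1.3 therefore bounds the Rademacher complexity of their relaxation as well.

## 4 From Rademacher Complexity to Generalization

Here we record the routine part of the argument. We use three textbook facts. In them, $\omega_1,\dots,\omega_m$ are i.i.d., and $\bar g$ denotes the mean of $g(\omega_1)$.

- *Symmetrization* [20, Lemma 26.2]. For a bounded class of functions $g$,
$$\mathbb E\sup_g\Big(\bar g-\frac1m\sum_tg(\omega_t)\Big)\le2\,\mathbb E\sup_g\frac1m\sum_t\sigma_tg(\omega_t).$$
- *Contraction* [20, Lemma 26.9]. For a bounded set of vectors $a\in\mathbb R^m$ and $1$-Lipschitz functions $\phi_t$, we have $\mathbb E\sup_a\sum_t\sigma_t\phi_t(a_t)\le\mathbb E\sup_a\sum_t\sigma_ta_t$.
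- *Bounded differences* [8, proof of Theorem 6.2]. If changing one argument changes $G(\omega_1,\dots,\omega_m)$ by at most $c$, then $\mathbb E e^{\lambda(G-\mathbb EG)}\le e^{\lambda^2mc^2/8}$ for all $\lambda>0$.

**Lemma 4.1.** *Let $w=2b+\min(2b,h)$. With probability at least $1-\delta$ over $\Omega$, every $X\in b\,\mathcal K$ satisfies*
$$\operatorname{err}(X)-\eta\le\operatorname{emp}(X)-\operatorname{emp}(T)+2bR^m(\mathcal K)+w\sqrt{\frac{\log(1/\delta)}{2m}} .$$

**Proof.** Let $g_X(\omega)=|X_\omega-M_\omega|-|T_\omega-M_\omega|$. Then $|g_X|\le2b$ and $g_X\ge-h$, so $g_X$ takes values in an interval of length $w$. For independent uniform locations put
$$G=\sup_{X\in b\mathcal K}\Big(\bar g_X-\frac1m\sum_tg_X(\omega_t)\Big),$$
and let $G_\Omega$ be the same quantity with the average taken over $\Omega$. Symmetrization and contraction give $\mathbb EG\le2bR^m(\mathcal K)$.

Generate $\Omega$ as a uniformly random $m$-set containing $\omega_1,\dots,\omega_m$. By symmetry $\Omega$ is uniform, and given $\Omega$, each $\omega_t$ is uniform on $\Omega$. Hence $G_\Omega\le\mathbb E[G\mid\Omega]$. By Jensen's inequality and bounded differences with $c=w/m$,
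$$\mathbb Ee^{\lambda(G_\Omega-\mathbb EG)}\le\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2w^2/(8m)} .$$
Markov's inequality with $\lambda=4m\tau/w^2$ gives $\Pr[G_\Omega>\mathbb EG+\tau]\le e^{-2m\tau^2/w^2}$. Choose $\tau$ to make the right side equal to $\delta$. $\square$

## 5 Resolution, One Clause at a Time

We now begin the proof of Theorem 1.3. Write $\omega_t=(i_t,j_t,k_t)$, and let $m_i$ be the number of $t$ with $i_t=i$. Sums over $i$ run over the nonempty slices, so
$$\sum_t\frac1{m_{i_t}}=\sum_i1\le n .\tag{1}$$
The matrix $P_t$ below collects the clauses that precede clause $t$ in its slice, and $A_t$ multiplies them by clause $t$:
$$P_t=\frac1{m_{i_t}}\sum_{s<t:\ i_s=i_t}\sigma_s\,e_{j_s}e_{k_s}^\top,\qquad B_t=e_{j_t}e_{k_t}^\top\otimes P_t,\qquad A_t=\begin{pmatrix}0&B_t\\B_t^\top&0\end{pmatrix}.$$
Once the locations are fixed, $A_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

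Let $\xi$ be the column vector $(y\otimes y,\ z\otimes z)$ of $2n^2$ monomials. Then $A_t\xi=(z_{k_t}e_{j_t}\otimes P_tz,\ \ y_{j_t}e_{k_t}\otimes P_t^\top y)$, and therefore
$$\xi^\top A_t\xi=2\,y_{j_t}z_{k_t}\,y^\top P_tz,\qquad \xi^\top A_t^2\xi=z_{k_t}^2\|P_tz\|^2+y_{j_t}^2\|P_t^\top y\|^2 .\tag{2}$$
Given a pseudo-expectation, let $X\in\mathcal K$ be its tensor and let $W=\tilde{\mathbb E}[\xi\xi^\top]$. By (b) and Claim 3.2, $W\succeq0$ and $\operatorname{Tr}W\le2n^2$.

**Lemma 5.1.** *Every pseudo-expectation satisfies*
$$\Big(\sum_t\sigma_tX_{\omega_t}\Big)^2\le m\Big(n+\Big\langle\sum_t\sigma_tA_t,\,W\Big\rangle\Big).$$

**Proof.** Let $q_i=\sum_{t:\,i_t=i}\sigma_ty_{j_t}z_{k_t}$. By Claim 3.2 and Cauchy–Schwarz,
$$\Big(\sum_t\sigma_tX_{\omega_t}\Big)^2=\Big(\sum_i\tilde{\mathbb E}[x_iq_i]\Big)^2\le\Big(\sum_i\tilde{\mathbb E}[q_i^2]^{1/2}\Big)^2\le m\sum_i\frac{\tilde{\mathbb E}[q_i^2]}{m_i}.$$
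Expand each square, and assign each cross term to the later of its two clauses. By (2),
$$\sum_i\frac{q_i^2}{m_i}=\sum_t\frac{y_{j_t}^2z_{k_t}^2}{m_{i_t}}+\sum_t\sigma_t\,\xi^\top A_t\xi .$$
The first sum on the right has pseudo-expectation at most $n$, by Claim 3.2 and (1). $\square$

The next lemma is the only step in the proof of Theorem 1.3 that uses the randomness of the locations.

**Lemma 5.2.** *There is a random variable $V$ with $\mathbb EV\le5n$ such that $\langle\sum_tA_t^2,W\rangle\le V$ for all pseudo-expectations simultaneously.*

**Proof.** By (2) and condition (c),
$$\Big\langle\sum_tA_t^2,W\Big\rangle\le\tilde{\mathbb E}\sum_t\|P_tz\|^2+\tilde{\mathbb E}\sum_t\|P_t^\top y\|^2 .$$
Consider the first term. Expanding the squares gives
$$\sum_t\|P_tz\|^2=\sum_{s,s'}c_{ss'}\,\sigma_s\sigma_{s'}\,z_{k_s}z_{k_{s'}} .$$
Here $c_{ss'}=0$ unless $s$ and $s'$ *collide*, meaning that $(i_s,j_s)=(i_{s'},j_{s'})$. If they collide, then
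$$c_{ss'}=\frac{\#\{t>\max(s,s'):\ i_t=i_s\}}{m_{i_s}^2}\le\frac1{m_{i_s}} .$$
The terms with $s=s'$ have total pseudo-expectation at most $n$, by (1). The other terms add up to $2z^\top Uz$, where
$$U=\sum_{s<s'}c_{ss'}\,\sigma_s\sigma_{s'}\,e_{k_s}e_{k_{s'}}^\top .$$
The $n\times n$ matrix $\tilde{\mathbb E}[zz^\top]$ has entries in $[-1,1]$, so $\tilde{\mathbb E}[z^\top Uz]\le n\|U\|_F$.

The products $\sigma_s\sigma_{s'}$ with $s<s'$ are orthonormal, and the $c_{ss'}$ depend only on the locations. Given $i_1,\dots,i_m$, two clauses in the same slice collide with probability $1/n$. Hence
$$\mathbb E\|U\|_F^2=\mathbb E\sum_{s<s'}c_{ss'}^2\le\mathbb E\sum_i\binom{m_i}2\cdot\frac1n\cdot\frac1{m_i^2}\le\frac12 .$$
So the first term is at most $n+2n\|U\|_F$. This bound does not depend on $\tilde{\mathbb E}$, and its mean is at most $(1+\sqrt2)n$. Exchanging the roles of $(j,y)$ and $(k,z)$ bounds the second term in the same way. Let $V$ be the sum of the two bounds. $\square$

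## 6 A Matrix Inequality, and Finishing the Argument

The Golden–Thompson inequality [13, 23] states that $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for real symmetric matrices $A$ and $B$. We use it to connect the two lemmas above.

**Lemma 6.1.** *Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $A_t$ be a symmetric $N\times N$ matrix determined by $\sigma_1,\dots,\sigma_{t-1}$. For each $\theta>0$ there is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le\log(N+1)$ such that*
$$\sum_t\sigma_tA_t\preceq\frac\theta2\sum_tA_t^2+\frac\Lambda\theta I .$$

**Proof.** Let $S_t=\sum_{s\le t}(\theta\sigma_sA_s-\theta^2A_s^2/2)$. Apply Golden–Thompson and average over $\sigma_t$ alone:
$$\mathbb E_{\sigma_t}\operatorname{Tr}e^{S_t}\le\operatorname{Tr}\Big(e^{S_{t-1}}\cosh(\theta A_t)\,e^{-\theta^2A_t^2/2}\Big)\le\operatorname{Tr}e^{S_{t-1}} .$$
The last step holds because $e^{S_{t-1}}\succeq0$ and $\cosh(a)e^{-a^2/2}\le1$ for each eigenvalue $a$ of $\theta A_t$. By induction, $\mathbb E\operatorname{Tr}e^{S_m}\le N$. Put $\Lambda=\log(1+\operatorname{Tr}e^{S_m})$. Then $S_m\preceq\Lambda I$, and $\mathbb E\Lambda\le\log(N+1)$ by Jensen's inequality. $\square$

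### Proofs of Theorem 1.3, Theorem 1.2 and Theorem 1.1

We start with the Rademacher bound.

**Proof of Theorem 1.3.** Condition on the locations, and apply Lemma 6.1 to the matrices of Section 5 with $N=2n^2$ and $\theta=\sqrt{n\log2n}$. Then $\mathbb E\Lambda\le2\log2n=2\theta^2/n$. Take the inner product with $W$, recalling that $W\succeq0$ and $\operatorname{Tr}W\le2n^2$. Lemmas 5.1 and 5.2 give
$$\frac1m\sup_{X\in\mathcal K}\Big(\sum_t\sigma_tX_{\omega_t}\Big)^2\le n+\frac\theta2V+\frac{2n^2}\theta\Lambda .$$
The right side has mean at most $n+\frac52n\theta+4n\theta$. This is at most $8n\theta$, since $\theta\ge\frac23$. By Jensen's inequality, $R^m(\mathcal K)\le\sqrt{8n\theta/m}$. $\square$

Next we analyze the algorithm.

**Proof of Theorem 1.2.** The tensor $T$ is feasible for $(P)$, so the minimizer has $\operatorname{emp}(X)\le\operatorname{emp}(T)$. Now combine Lemma 4.1 with Theorem 1.3. Since $2\sqrt8<5.7$, there is room to solve $(P)$ only to additive accuracy $b/(4\sqrt m)$. $\square$

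Finally we recover the statement of Barak and Moitra.

**Proof of Theorem 1.1.** In our notation the claimed bound is
$$\frac{b\,n^{3/4}\log^2n}{\sqrt m}+2b\sqrt{\frac{\log(2/\delta)}m}+2\eta .\tag{3}$$
By the assumption on $h$, the last term in Theorem 1.2 is at most $\sqrt2\,b\sqrt{\log(2/\delta)/m}+\eta/\sqrt2$. For $n\ge18$ we have $6(\log2n)^{1/4}\le\log^2n$, and (3) follows.

For $n\le17$, output $M$ on $\Omega$ and zero elsewhere. With $p=m/n^3$, the error is at most $\eta+b(1-p)\le\eta+b/(2\sqrt p)$. The first two terms of (3) sum to at least
$$\frac b{\sqrt p}\Big(n^{-3/4}\log^2n+2n^{-3/2}\sqrt{\log2}\Big).$$
Inside the parentheses, the first summand exceeds $\frac12$ for $3\le n\le17$, and the second does for $n\le2$. $\square$

**Remark 6.2.** Suppose that $\eta$ is known, but $r$ and $C$ are not. We can then minimize $\beta$ subject to $X\in\beta\mathcal K$ and $\operatorname{emp}(X)\le1.1\eta$, which is a semidefinite program in $\beta\tilde{\mathbb E}$. Under the hypothesis of Theorem 1.1, this also achieves (3), provided $n\ge18$ and $m\ge10^6\log(2/\delta)$.

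To see this, note that when $h>0$ the sum $\sum_{\omega\in\Omega}|H_\omega|/h$ has mean $\mu=m\eta/h\ge1000\log(2/\delta)$. The Chernoff bound holds without replacement [15], so $|\operatorname{emp}(T)-\eta|\le\eta/10$ except with probability $2e^{-\mu/300}\le\delta/2$. When $h=0$ this inequality always holds. On this event $(b,T)$ is feasible, so $X\in b\,\mathcal K$ and $\operatorname{emp}(X)-\operatorname{emp}(T)\le\eta/5$. Apply Lemma 4.1 with $\delta/2$ and finish as above, using $1+\frac15+\frac1{\sqrt2}<2$.

## Conclusions

The exponent $3/2$ has a simple source in this proof. It comes from the geometric mean of two quantities: the trace of the moment matrix, of order $n^2$, and the variance seen by that matrix, of order $n$. The argument never uses the symmetry of $T$, so it covers asymmetric $n\times n\times n$ tensors without a separate reduction.

We have not treated the lower bounds and higher-order tensors of [6], or the rectangular formats of [7]. For very unbalanced formats the Frobenius estimate in Lemma 5.2 is wasteful. It would also be interesting to know whether an equally short argument can remove the remaining factor $\sqrt{\log n}$, as the longer arguments of [11, 19] do for refutation.
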